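# A Benign Landscape for the Non-Symmetric Eigendecomposition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search finds the eigenvectors of a symmetric matrix because the Brockett cost has no spurious local minima. In this work, we prove a corresponding result for every complex square matrix. We weight the columns of the residual of a partial or full Schur decomposition. If the weights are strictly decreasing, every critical point is an exact Schur decomposition or a strict saddle. No other choice of positive column weights has this property for all matrices, and the classical unweighted cost has a spurious local minimum for an explicit family of $8\times8$ matrices. We also prove robust versions that do not depend on the dimension, the eigenvalue gaps, or the conditioning of the eigenvectors. For the residual of an $r$-dimensional invariant subspace, second-order stationarity up to $\delta$ implies backward error at most $12\,\delta^{1/(2r)}$, which is sharp up to an absolute constant. Finally, we connect the empirical and population landscapes without assuming symmetry.

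## I. Introduction

Eigendecomposition is a basic example of a non-convex problem that can be solved by local search. For a symmetric matrix $M$ and weights $\mu_1>\cdots>\mu_r>0$, the Brockett cost $-\frac12\sum_j\mu_jx_j^\top Mx_j$ has no spurious local minima on the Stiefel manifold [1], [2]. Many matrices of interest, such as transition matrices and adjacency matrices of directed graphs, are not symmetric.

Li, Tang, and Wakin [3] established a robust strict saddle property for the Brockett cost under an eigenvalue gap assumption. They used it to relate the landscape of a true data matrix to that of a random surrogate. They also noted in a footnote that this cost sees only $M+M^\top$, so it does not find the eigenvectors of a non-symmetric matrix. This raises the question of whether a favorable landscape exists without symmetry.

For a general matrix, the substitute for an orthonormal eigenbasis is a Schur basis, namely a unitary $Q$ for which $Q^*MQ$ is upper triangular. Attempts to find one by shrinking the lower triangular part go back to Greenstadt [4]. Jacobi-type methods of this kind have intrinsic limitations [5], although suitable versions converge locally [6]. Gradient flows for triangularization were studied by Chu [7].

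In this work, we show that the weights of the Brockett cost are exactly what this approach needs. With strictly decreasing column weights, the lower triangular residual has the strict saddle property for **every** complex matrix, including defective ones. With equal weights, it can have spurious local minima. We also control the regions near critical points with constants independent of the dimension.

The closest earlier result that we know is due to Shen [8, Theorem 2.2]. It shows that the residual of a single vector has no spurious local minima, for normal and non-normal matrices alike. That is the case $r=1$ below. We are not aware of a published result of this kind for Schur bases or for invariant subspaces of higher dimension. Our proofs use two classical devices: the Riccati description of nearby subspaces [9], and the averaging of a Hessian over directions $Z$ and $iZ$, as in Morse-theoretic proofs of the Lefschetz theorem [10].

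Section II defines the risks and Section III states the results. Section IV gives applications and Section V concludes. The main proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The standard basis vectors are $e_i$, and $A(i,k)$ is an entry of $A$. The nilpotent Jordan block $J_n$ satisfies $J_ne_1=0$ and $J_ne_{k+1}=e_k$. Positive constants $C,c$ may change from line to line and depend only on $r$ and the weights.

## II. Problem Formulation

Let $M\in\mathbb C^{N\times N}$ and $1\le r<N$. We equip
$$\mathrm{St}(N,r)=\{X\in\mathbb C^{N\times r}:X^*X=I_r\}$$
with the metric $\operatorname{Re}\operatorname{tr}(V^*U)$. Let $x_j$ be the $j$-th column of $X$, and let $X_j=[x_1,\dots,x_j]$. For positive weights $\mu_1,\dots,\mu_r$, define the *Schur risk*
$$g(X)=\sum_{j=1}^r\mu_j\,\|(I-X_jX_j^*)Mx_j\|^2. \tag{1}$$
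It vanishes exactly when $MX=XT$ with $T$ upper triangular. The case $r=N-1$ gives a full Schur decomposition. We also consider the *subspace risk*
$$h(X)=\|(I-XX^*)MX\|_F^2, \tag{2}$$
which vanishes exactly when $X$ spans an invariant subspace. By Schur's theorem, both risks have minimum value zero.

Both risks measure backward error. Indeed, if $MX-XT=E$, then $(M-EX^*)X=XT$.

A critical point is a *strict saddle* if its Riemannian Hessian has a negative eigenvalue. For $\delta\ge0$, we call $X$ a *$\delta$-second-order point* of a function $\phi$ if
$$\|\operatorname{grad}\phi(X)\|_F\le\delta,\qquad \lambda_{\min}(\operatorname{hess}\phi(X))\ge-\delta .$$

## III. Main Results

### A. Warm Up: A Single Eigenvector

For $r=1$ and $\mu_1=1$, both risks equal $\|Mx-(x^*Mx)x\|^2$. The following quantitative form of Shen's result [8] is proved in Appendix A.

**Theorem III.1.** *Let $r=1$. For every $M$, each $\delta$-second-order point $x$ of $h$ satisfies $h(x)\le\delta$.*

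Complex vectors are needed even when $M$ is real and has a real eigenvector. For $M=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus(2)$, the risk on the real unit sphere is $1+3x(3)^2-4x(3)^4$. The equator then consists of spurious local minima.

### B. General Case: Schur Decompositions

Our main theorem characterizes the weights that give a favorable landscape.

**Theorem III.2.** *Fix $1\le r<N$ and positive weights. The following are equivalent:*

- *$\mu_1>\mu_2>\cdots>\mu_r$.*
- *For every $M\in\mathbb C^{N\times N}$, every critical point $X$ of (1) either satisfies $g(X)=0$ or is a strict saddle.*

In particular, the weights $\mu_j=r-j+1$ used in [3] work for all matrices. The next theorem covers regions near the critical points.

**Theorem III.3.** *Assume $\mu_1>\cdots>\mu_r>0$ and $\|M\|\le1$. Each $\delta$-second-order point $X$ of (1) satisfies*
$$\sqrt{g(X)}\le C\,\delta^{1/(2^r r!)},$$
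*where $C$ does not depend on $N$ or $M$.*

Thus, at every point, the gradient is large, or there is substantial negative curvature, or the point is an exact Schur basis of a nearby matrix. We do not claim that this exponent is optimal.

Theorems III.3 and III.2 are proved in Appendices B and C, respectively. The idea is to examine the last column with a nonzero residual. At a critical point, the triangular part of the matrix must have a repeated eigenvalue. This gives a rotation of the basis that keeps the triangular part triangular to first order and moves some of the residual into later columns. Those columns have smaller weights, so the risk decreases at second order.

With equal weights, this transfer need not gain anything. The next theorem, proved in Appendix D, shows that higher-order terms need not help either.

**Theorem III.4.** *Let $N=8$, $r=7$, and $\mu_1=\cdots=\mu_7=1$. For all sufficiently small $t>0$, the risk (1) of*
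$$M=(J_4\oplus J_2\oplus J_2)+t\,e_4e_1^*$$
*has a local minimum of value $t^2$.*

Here $g$ is the classical cost, the squared Frobenius norm of the strictly lower triangular part of $Q^*MQ$.

### C. General Case: Invariant Subspaces

If only the subspace is wanted, no weights are needed and the robust bound can be determined up to a constant. The proof is in Appendix A.

**Theorem III.5.** *If $\|M\|\le1$, each $\delta$-second-order point $X$ of (2) satisfies*
$$\|(I-XX^*)MX\|\le 12\,\delta^{1/(2r)}. \tag{3}$$
*Conversely, for every $r$ and $0<\delta\le r^{-2r}$, there are a matrix of size $3r$ with $\|M\|\le1$ and a $\delta$-second-order point at which the left side equals $\frac12\delta^{1/(2r)}$.*

Unlike the Brockett cost, our risks do not favor the leading eigenvalues. The following proposition, proved in Appendix E, shows that no continuous cost that is benign for all complex matrices can do so.

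**Proposition 1.** *Let $\phi(M,\mathcal V)$ be a continuous real function of a matrix $M\in\mathbb C^{N\times N}$ and an $r$-dimensional subspace $\mathcal V$. Suppose that, for every $M$, each local minimizer of $\phi(M,\cdot)$ is global and is invariant under $M$. If $M$ has $N$ distinct eigenvalues, then all $\binom Nr$ of its $r$-dimensional invariant subspaces are global minimizers.*

### D. Correspondence between Empirical and Population Landscapes

Given a surrogate $Y$ for $M$, we define the empirical risks by replacing $M$ with $Y$ in (1) and (2). The preceding theorems apply to $Y$ directly. Closeness of $Y$ to $M$ is needed only to locate the minimizers, as in the following corollary (see Appendix E).

**Corollary III.1.** *Assume $\|Y\|\le1$ and strictly decreasing weights. Let $X$ be a $\delta$-second-order point of the empirical Schur risk or subspace risk. Set, respectively,*
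$$\beta=\|Y-M\|+C\delta^{1/(2^rr!)}\quad\text{or}\quad\beta=\|Y-M\|+12\,\delta^{1/(2r)} .$$

- *$X$ is a global minimizer of the same risk for some matrix $M'$ with $\|M'-M\|\le\beta$.*
- *Suppose $M=V\Lambda V^{-1}$ is diagonalizable, $\kappa=\|V\|\|V^{-1}\|$, and distinct eigenvalues of $M$ are at least $d$ apart. If $8r\kappa^3\beta<d$, then $M$ has an $r$-dimensional invariant subspace whose largest principal angle with $\operatorname{span}X$ has sine at most $8r\kappa^3\beta/d$.*

## IV. Applications

### A. Schur Decomposition by Local Search

**Corollary IV.1.** *Assume strictly decreasing weights. For every $M$ and almost every initial point, the flow $\dot X=-\operatorname{grad}g(X)$ converges to a point $X$ with $MX=XT$ and $T$ upper triangular.*

*Proof.* The risk is real analytic on a compact analytic manifold, so each trajectory converges to a critical point [11]. The time-one map is a diffeomorphism. At a strict saddle, its differential $\exp(-\operatorname{hess}g)$ has an eigenvalue larger than one. For a diffeomorphism, the initial points whose orbits converge to such fixed points form a null set [12, Theorem 2]. Theorem III.2 finishes the proof. ∎

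Riemannian trust-region methods reach a $\delta$-second-order point from any initial point [13]. Theorems III.3 and III.5 convert this into a bound on backward error. These are statements about global convergence, and we do not claim a speed advantage over the QR algorithm.

### B. Non-Symmetric Surrogates

The matrix sensing and matrix completion surrogates considered in [3] are
$$Y=\frac1m\sum_{i=1}^m\langle A_i,M\rangle A_i\qquad\text{and}\qquad Y=\frac1p\mathcal P_\Omega(M).$$
Here the $A_i$ have independent Gaussian entries, and $\mathcal P_\Omega$ retains each entry independently with probability $p$. These surrogates are generally non-symmetric even when $M$ is symmetric.

The risk (1) with decreasing weights and the risk (2) can be used without symmetrizing $Y$. They have no spurious local minima for any sample size or any realization. After rescaling, any bound on $\|Y-M\|$ can be inserted into Corollary III.1.

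## V. Conclusion

We have shown that the favorable geometry of eigendecomposition does not require symmetry. Strictly decreasing weights make the Schur risk a strict saddle function for every complex matrix, whereas equal weights admit spurious local minima. The robust bounds are independent of the dimension, and the one for invariant subspaces is sharp. The best exponent in Theorem III.3 remains open.

## Appendix A: Proofs of Theorems III.1 and III.5

Complete $X$ to a unitary matrix $Q=[X,X_\perp]$ and write
$$Q^*MQ=\begin{pmatrix}A_1&A_{12}\\R&A_2\end{pmatrix},\qquad F=R^*,\qquad \mathcal S(Z)=A_2Z-ZA_1 .$$
At the point $(X+X_\perp Z)(I+Z^*Z)^{-1/2}$, the risk $h$ equals
$$\big\|(I+ZZ^*)^{-1/2}\big(R+\mathcal S(Z)-ZA_{12}Z\big)(I+Z^*Z)^{-1/2}\big\|_F^2 .$$
Replacing $Z$ by $sZ$ gives a curve whose initial acceleration $-XZ^*Z$ is normal to the manifold. Also, $h$ depends only on $\operatorname{span}X$. Expanding to second order therefore gives $\|\operatorname{grad}h\|_F=2\|FA_2-A_1F\|_F$ and
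$$\tfrac12\operatorname{hess}h[X_\perp Z,X_\perp Z]=\|\mathcal S(Z)\|_F^2-\|FZ\|_F^2-\|ZF\|_F^2-2\operatorname{Re}\operatorname{tr}(FZA_{12}Z). \tag{4}$$

Let $X$ be a $\delta$-second-order point and put $\tau=\sqrt{\delta/2}$. Averaging (4) over $Z$ and $iZ$ removes the last term. Hence, for all $Z$,
$$\|FA_2-A_1F\|_F\le\tau^2,\qquad \|FZ\|_F^2+\|ZF\|_F^2\le\|\mathcal S(Z)\|_F^2+\tau^2\|Z\|_F^2 . \tag{5}$$

### A. The case $r=1$

Suppose $h=\|F\|^2>\delta$. By (5), the square matrix $A_2-A_1I$ has a singular value at most $\delta/(2\sqrt h)$. Take $Z$ to be a corresponding unit right singular vector. Then (5) gives $h\le\delta^2/(4h)+\delta/2<h$, a contradiction. This proves Theorem III.1. ∎

### B. The upper bound

It suffices to treat $\delta>0$. For $z\in\mathbb C$, let $\sigma_i=\sigma_{\min}(A_i-zI)$. Substituting $Z=ab^*$ in (5), with unit vectors $a,b$, gives
$$\max\{\|Fa\|,\|b^*F\|\}\le\|(A_2-zI)a\|+\|b^*(A_1-zI)\|+\tau . \tag{6}$$
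We claim that
$$\sigma_1\ge\tau\quad\Longrightarrow\quad\|(A_1-zI)^{-1}F\|\le4 . \tag{7}$$

**Case 1: $\sigma_2\le\sigma_1$.** Choose $a$ with $\|(A_2-zI)a\|=\sigma_2$. Then (6) gives $\|b^*F\|\le3\|b^*(A_1-zI)\|$ for all $b$, which implies (7).

**Case 2: $\sigma_2>\sigma_1$.** Choose $b$ with $\|b^*(A_1-zI)\|=\sigma_1$. In the same way, $\|F(A_2-zI)^{-1}\|\le3$. Moreover,
$$(A_1-zI)^{-1}F-F(A_2-zI)^{-1}=(A_1-zI)^{-1}(FA_2-A_1F)(A_2-zI)^{-1}$$
has norm at most $\tau^2/(\sigma_1\sigma_2)\le1$. This proves (7).

Set $\rho=3\tau^{1/r}$. We show that $\|F\|\le4\rho$, which implies (3). Since $\|F\|\le1$, we may assume $\rho<1$.

Let $\chi(z)=\det(zI-A_1)$. On the curve $|\chi(z)|=\rho^r$, we have $|z|\le1+\rho\le2$. Hence $\|zI-A_1\|\le3$ and $\sigma_1\ge\rho^r/3^{r-1}\ge\tau$ there. For unit vectors $x,y$, consider
$$\psi(z)=\chi(z)\,\big(y^*(zI-A_1)^{-1}Fx\big)^r .$$
This function is holomorphic on $\{|\chi|>\rho^r\}\cup\{\infty\}$, and $\psi(\infty)=(y^*Fx)^r$. By (7), it is bounded by $(4\rho)^r$ on the boundary. The maximum principle gives $|y^*Fx|\le4\rho$.

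### C. The lower bound

Put $\theta=\delta^{1/(2r)}\le1/r$. Take $Q=I$, $A_1=J_r$, $A_{12}=0$, and $R=\frac\theta2e_{2r}e_1^*$. Let $A_2$ be the $2r\times2r$ matrix whose superdiagonal consists of $r-1$ entries $\theta$ followed by $r$ entries $1$, with zeros elsewhere.

Each row and column of $M$ has at most one nonzero entry, so $\|M\|\le1$. Since $FA_2=A_1F=0$, the point $X$ is critical.

Let $w=\|\mathcal S(Z)\|_F$. Telescoping gives $\|A_2^mZ-ZA_1^m\|_F\le mw$. Use row $r$ of this matrix when $m=r$, and entry $(1,r)$ when $m=r-1$. We obtain
$$\|e_{2r}^*Z\|\le rw,\qquad |Z(1,1)|\le rw+\theta^{r-1}\|Z\|_F .$$
The other entries of $Ze_1$ have total norm at most $w/\theta$, because $A_2Ze_1=\mathcal S(Z)e_1$. Therefore
$$\|FZ\|_F^2+\|ZF\|_F^2\le\frac{\theta^2}4\Big((3r^2+\theta^{-2})w^2+2\theta^{2r-2}\|Z\|_F^2\Big)\le w^2+\frac\delta2\|Z\|_F^2 .$$
By (4), the Hessian is at least $-\delta$ on the directions $X_\perp Z$. The remaining tangent directions rotate the basis of $\operatorname{span}X$, so they lie in its kernel. Finally, $\|R\|=\theta/2$. ∎

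## Appendix B: Proof of Theorem III.3

Let $\mathcal L$ retain the entries $(i,k)$ with $i>k$ and $k\le r$, and set the others to zero. Its kernel $\mathcal U$ is the algebra of block upper triangular matrices with block sizes $1,\dots,1,N-r$. Define
$$\langle A,B\rangle_\mu=\operatorname{Re}\sum_{k\le r}\sum_{i>k}\mu_kA(i,k)\overline{B(i,k)},\qquad\|A\|_\mu^2=\langle A,A\rangle_\mu .$$

Let $Q=[X,X_\perp]$ be unitary, $A=Q^*MQ$, and $\ell_k=\|\mathcal L(A)e_k\|$. Thus $g(X)=\sum_k\mu_k\ell_k^2$. For skew-Hermitian $K$, let $\gamma(s)$ be the first $r$ columns of $Qe^{sK}$. Then
$$g(\gamma(s))=\|e^{-sK}Ae^{sK}\|_\mu^2=g(X)+2sD_A(K)+s^2H_A(K)+O(s^3),$$
where
$$D_A(K)=\langle A,[A,K]\rangle_\mu,\qquad H_A(K)=\|[A,K]\|_\mu^2+\langle A,[[A,K],K]\rangle_\mu .$$
At $s=0$, we have $\|\dot\gamma\|_F\le\|K\|_F$, $\|\ddot\gamma\|_F\le\|K\|_F^2$, and $(g\circ\gamma)''=\operatorname{hess}g[\dot\gamma,\dot\gamma]+\langle\operatorname{grad}g,\ddot\gamma\rangle$. A $\delta$-second-order point therefore satisfies
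$$|D_A(K)|\le\delta\|K\|_F,\qquad H_A(K)\ge-\delta\|K\|_F^2\qquad\text{for all }K=-K^*. \tag{8}$$

We need the following lemma, which is proved below.

**Lemma B.1.** *Assume strictly decreasing weights, $\|A\|\le1$, and (8). If $\ell_k=0$ for all $k>j$, then $\ell_j^{2(r-j+1)}\le C\delta$.*

To deduce the theorem, we may assume $\delta\le1$, since $g\le\sum_k\mu_k$. Fix $j$ and put $t=\sum_{k>j}\ell_k$. Let $A'=A-\sum_{k>j}\mathcal L(A)e_ke_k^*$. Then $\|A-A'\|_F\le t$ and $\|A'\|\le1+r$.

For any matrix $B$, we have $\|B\|_\mu\le\sqrt{r\mu_1}\|B\|$ and $\|[B,K]\|\le2\|B\|\|K\|_F$. It follows that
$$|D_A(K)-D_{A'}(K)|\le Ct\|K\|_F,\qquad |H_A(K)-H_{A'}(K)|\le Ct\|K\|_F^2 .$$
So $A'/(1+r)$ satisfies the hypotheses of the lemma with $\delta+Ct$ in place of $\delta$. Hence
$$\ell_j\le C\Big(\delta+\sum_{k>j}\ell_k\Big)^{1/(2(r-j+1))}.$$
Induction on $p=1,\dots,r$ gives $\ell_{r-p+1}\le C\delta^{1/(2^pp!)}$, and the theorem follows. ∎

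### A. Proof of Lemma B.1

If $K$ is supported on the rows and columns $j,\dots,N$, the first $j-1$ terms of the risk are constant along $\gamma$. The other terms form the Schur risk of the trailing block, with weights $\mu_j,\dots,\mu_r$. We may therefore assume $j=1$ and $\ell:=\ell_1>0$. Set $\mu_2=0$ if $r=1$.

**Step 1: The derivatives.** Write
$$A=\lambda I+\begin{pmatrix}0&b^*\\l&S\end{pmatrix},\qquad B=\begin{pmatrix}0&b^*\\0&S\end{pmatrix}\in\mathcal U,\qquad K=\begin{pmatrix}0&-u^*\\u&K'\end{pmatrix}.$$
Here $\|l\|=\ell\le1$ and $\|b\|\le1$. When needed, we regard vectors in $\mathbb C^{N-1}$ as vectors in $\mathbb C^N$ with first entry zero. Direct multiplication gives
$$[A,K]=\begin{pmatrix}b^*u+u^*l&b^*K'+u^*S\\Su-K'l&[S,K']-ub^*-lu^*\end{pmatrix}.$$
The lower left block of $[[A,K],K]$ is
$$SK'u-2K'Su+K'^2l-\|u\|^2l-(2b^*u+u^*l)u .$$
Since $K'$ is skew-Hermitian, we obtain
$$D_A(K)=\mu_1\operatorname{Re}(l^*Su), \tag{9}$$
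$$\begin{aligned}H_A(K)={}&\mu_1\Big(\|Su\|^2-\ell^2\|u\|^2-|l^*u|^2+\operatorname{Re}(l^*SK'u)-2\operatorname{Re}\big((l^*u)(b^*u)\big)\Big)\\&+\sum_{k=2}^r\mu_k\big\|\mathcal L([B,K]-lu^*)e_k\big\|^2 .\end{aligned} \tag{10}$$
Taking $K'=0$ in (8) and (9) yields
$$\mu_1\|S^*l\|\le\sqrt2\,\delta . \tag{11}$$

**Step 2: Moving the residual.** Let $Z$ be any $N\times N$ matrix with first column $(0,u)$, where $\|u\|=1$. Put $K=\mathcal L(Z)-\mathcal L(Z)^*$, so that $\|K\|_F\le\sqrt2\|Z\|_F$. Since $B$ and $K-Z$ belong to $\mathcal U$,
$$E:=\mathcal L([B,K])=\mathcal L([B,Z]),\qquad Ee_1=Su .$$

Average (10) over $Z$ and $iZ$. The term $(l^*u)(b^*u)$ cancels. The cross terms in the second line also cancel, because $E$ is multiplied by $i$ and $lu^*$ by $-i$. By (11), the average is at most
$$\mu_1\|E\|_F^2-(\mu_1-\mu_2)\ell^2+2\delta\|Z\|_F .$$
By (8), it is at least $-2\delta\|Z\|_F^2$. As $\|Z\|_F\ge1$, we conclude that
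$$(\mu_1-\mu_2)\,\ell^2\le\mu_1\|\mathcal L([B,Z])\|_F^2+4\delta\|Z\|_F^2 . \tag{12}$$

**Step 3: The choice of $Z$.** The matrix $S$ is block upper triangular with $r$ blocks, of sizes $1,\dots,1,N-r$. Let $S_k$ be the principal submatrix formed by its first $k$ blocks, and put
$$\sigma_k=\sigma_{\min}(S_k),\qquad\theta=\ell\sqrt{\frac{\mu_1-\mu_2}{4\mu_1}}<1 .$$
If $\sigma_r>\theta^r$, then $\|S^*l\|\ge\theta^r\ell$. In that case (11) gives $\ell^{2r}\le\ell^{r+1}\le C\delta$, and we are done.

Otherwise, let $k\ge1$ be the first index with $\sigma_k\le\theta^k$. Choose a unit vector $u$, supported on the first $k$ blocks of $S$, with $\|Su\|=\sigma_k$. Let $\hat b$ consist of the first $k-1$ entries of $b$, and set
$$v^*=(1,\,-\hat b^*S_{k-1}^{-1},\,0,\dots,0),\qquad Z=uv^* .$$
For $k=1$, this means $v=e_1$. The minimality of $k$ gives $\|v\|^2\le2\theta^{2-2k}$.

The first $k$ entries of $v^*B$ vanish, while $u$ is supported on the first $k+1$ blocks of $\mathbb C^N$. Hence $ZB\in\mathcal U$. Also,
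$$BZ=(b^*u)e_1v^*+(Su)v^*,$$
and the first term lies in $\mathcal U$. It follows that
$$\|\mathcal L([B,Z])\|_F^2\le\sigma_k^2\|v\|^2\le2\theta^2,\qquad\|Z\|_F^2\le2\theta^{2-2r}.$$
Substituting in (12) gives $\frac12(\mu_1-\mu_2)\ell^2\le8\delta\,\theta^{2-2r}$. Thus $\ell^{2r}\le C\delta$. ∎

## Appendix C: Proof of Theorem III.2

For strictly decreasing weights, rescale $M$ and apply Theorem III.3 with $\delta=0$.

Conversely, suppose $\mu_j\le\mu_{j+1}$ for some $j<r$. Let $M$ act on the coordinates $\Omega=\{j,j+1,j+2\}$ as
$$A=\begin{pmatrix}0&0&0\\0&0&1\\\frac12&0&0\end{pmatrix},$$
and on the other coordinates as $\omega I$, where $\omega$ is large. At $X=[e_1,\dots,e_r]$, we have $g(X)=\mu_j/4>0$. We show that $X$ is critical and that its Hessian is positive semidefinite.

The risk is invariant under changes of column phases. It is therefore enough to consider directions $KX$, where $K$ is skew-Hermitian with zero diagonal and zero trailing $(N-r)\times(N-r)$ block. Let $K_0$ be the $\Omega\times\Omega$ block of $K$, and let $K_1$ be the part of $K$ joining $\Omega$ to its complement. Since $\mathcal L(M)$ is supported on $\Omega\times\Omega$ and $M$ is scalar on the complement,
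$$D_M(K)=D_A(K_0),\qquad H_M(K)=H_A(K_0)+\|[M,K_1]\|_\mu^2+\langle M,[[M,K_1],K_1]\rangle_\mu .$$
Here $D_A$ and $H_A$ use the weights $\mu_j,\mu_{j+1}$.

Formulas (9) and (10) hold for arbitrary weights. With $b=0$, $l=(0,\frac12)^\top$, $S=J_2$, and $u=(u_1,u_2)^\top$, they give
$$D_A(K_0)=0,\qquad H_A(K_0)=\tfrac14(\mu_{j+1}-\mu_j)|u_1|^2+\tfrac12\mu_j|u_2|^2\ge0 .$$
Finally, $\|\mathcal L(K_1)\|_F^2=\frac12\|K_1\|_F^2$. For large $\omega$, the two terms involving $K_1$ therefore sum to at least $(c\omega^2-C\omega)\|K_1\|_F^2\ge0$. ∎

## Appendix D: Proof of Theorem III.4

Let $B=J_4\oplus J_2\oplus J_2$. A point $X$ determines the complete flag $\mathcal F=(\operatorname{span}X_j)_j$. With equal weights, $g(X)$ is the squared Frobenius distance from $M$ to the linear space $\mathcal U(\mathcal F)$ of matrices that preserve $\mathcal F$.

Split $\mathbb C^8$ into
$$W_1=\langle e_1\rangle,\quad W_2=\langle e_2,e_5,e_7\rangle,\quad W_3=\langle e_3,e_6,e_8\rangle,\quad W_4=\langle e_4\rangle .$$
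Let $\mathcal G$ be the set of complete flags containing $W_1$, $W_1+W_2$, and $W_1+W_2+W_3$. It is a product of two flag varieties of $\mathbb C^3$, so its complex dimension is $6$. Since $BW_1=0$ and $BW_i\subseteq W_{i-1}$, the matrix $B$ preserves every flag in $\mathcal G$.

**Lemma D.1.** *There are $G_0\in\mathcal G$ and $C_0>0$ with the following property. If $(\Delta,\mathcal F)$ is sufficiently close to $(0,G_0)$ and $B+\Delta$ preserves $\mathcal F$, then $|\Delta(4,1)|\le C_0\|\Delta\|_F^2$.*

Assume the lemma and fix $0<t\le1/(2C_0)$. The matrix $e_4e_1^*$ is orthogonal to $\mathcal U(G_0)$. Thus the projection of $M$ onto $\mathcal U(G_0)$ is $B$, and the risk at $G_0$ is $t^2$.

For $\mathcal F$ near $G_0$, the projection of $M$ onto $\mathcal U(\mathcal F)$ is $B+\Delta$ with $\Delta$ near zero. Hence
$$g=\|te_4e_1^*-\Delta\|_F^2\ge t^2+(1-2tC_0)\|\Delta\|_F^2\ge t^2 .$$
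This proves the theorem. ∎

### A. Proof of Lemma D.1

For a matrix $\Delta$ and $-3\le k\le3$, let $\Delta_k$ be the part that maps each $W_i$ into $W_{i+k}$. By block Gaussian elimination, the map
$$(Z,G)\mapsto(I+Z)G,\qquad Z=Z_1+Z_2+Z_3,\quad G\in\mathcal G,$$
is an isomorphism onto a Zariski open set of flags containing $\mathcal G$.

For $s\in\mathbb C\setminus\{0\}$, let $D_s$ act on $W_i$ as multiplication by $s^i$. Then $sD_sBD_s^{-1}=B$ and $D_sG=G$. The relation "$B+\Delta$ preserves $(I+Z)G$" is therefore invariant under the scaling
$$(\Delta_k,Z_k,G)\mapsto(s^{k+1}\Delta_k,\;s^kZ_k,\;G). \tag{13}$$

**Step 1: A dimension count.** Let $L$ be the space of matrices $\Delta=\Delta_2+\Delta_3$ with $\Delta(3,1)=0$. Its six coordinates are
$$a_0=\Delta(4,1),\quad a_1=\Delta(4,2),\quad p=(\Delta(6,1),\Delta(8,1)),\quad q=(\Delta(4,5),\Delta(4,7)).$$
Let $\mathcal Z$ be the variety of triples $(\Delta,Z,G)$ such that $\Delta\in L$ and $B+\Delta$ preserves $(I+Z)G$. We claim that $\dim\mathcal Z\le6$.

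The complete flags preserved by a nilpotent matrix with Jordan block sizes $n_1\ge n_2\ge\cdots$ form a variety of dimension $\sum_i(i-1)n_i$ [14]. For a general matrix, one adds these numbers over the eigenvalues, because invariant flags split along generalized eigenspaces.

Eliminating with the five superdiagonal entries $-1$ shows that $zI-B-\Delta$ is equivalent over $\mathbb C[z]$ to $I_5\oplus P(z)$, where
$$P(z)=\begin{pmatrix}z^4-a_1z-a_0&-q_1&-q_2\\-p_1&z^2&0\\-p_2&0&z^2\end{pmatrix}.$$
Let $d_k$ be the greatest common divisor of the $k\times k$ minors of $P$. By the Smith normal form, the flags preserved by $B+\Delta$ form a variety of dimension $\deg d_1+\deg d_2$. There are four cases.

| Subset of $L$ | Its dimension | Divisors | Dimension of preserved flags |
|---|---|---|---|
| $p\ne0$, $q\ne0$ | $6$ | $d_1=d_2=1$ | $0$ |
| exactly one of $p,q$ is nonzero | $4$ | $d_1=1$, and $d_2$ divides $z^2$ | $\le2$ |
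| $p=q=0$, $(a_0,a_1)\ne0$ | $2$ | $\deg d_1\le1$, $d_2=z^2d_1$ | $\le4$ |
| $\Delta=0$ | $0$ | $d_1=z^2$, $d_2=z^4$ | $6$ |

In the first case, one minor is $z^4$ and another takes a nonzero value $-p_iq_k$ at $z=0$. In the second, some minor is a nonzero multiple of $z^2$. In the last two, $P$ is diagonal. The two dimensions add to at most $6$ in every case, which proves the claim.

**Step 2: The choice of $G_0$.** Let $\mathcal Z^\circ$ be the open part of $\mathcal Z$ where $(\Delta,Z)\ne(0,0)$. Every orbit of (13) in $\mathcal Z^\circ$ is one-dimensional and lies in one fiber of the projection to $\mathcal G$. The image of $\mathcal Z^\circ$ therefore has dimension at most $5$. Choose $G_0\in\mathcal G$ outside this image.

**Step 3: Rescaling.** Suppose the lemma fails for $G_0$. Then there is a sequence $(\Delta,\mathcal F)\to(0,G_0)$ such that $B+\Delta$ preserves $\mathcal F$, $\Delta(4,1)\ne0$, and
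$$\|\Delta\|_F^2=o(|\Delta(4,1)|). \tag{14}$$

Conjugate $B+\Delta$ by $I+\zeta e_4e_1^*$, where $\zeta=\Delta(3,1)/(1+\Delta(3,4))$, and move the flag accordingly. This makes the $(3,1)$ entry zero. It changes $\Delta$ by $O(\|\Delta\|_F)$, and it changes the $(4,1)$ entry by
$$\zeta\big(\Delta(1,1)-\Delta(4,4)\big)-\zeta^2\Delta(1,4)=O(\|\Delta\|_F^2).$$
We may thus assume $\Delta(3,1)=0$ while keeping (14).

Write $\mathcal F=(I+Z)G$, so that $Z\to0$ and $G\to G_0$. Put
$$\varepsilon=\max\big\{\|Z_1\|_F,\ \|Z_2\|_F^{1/2},\ \|Z_3\|_F^{1/3},\ \|\Delta_2\|_F^{1/3},\ \|\Delta_3\|_F^{1/4}\big\}.$$
Since $\|\Delta_3\|_F=|\Delta(4,1)|$, we have $0<\varepsilon\to0$, and (14) gives $\|\Delta\|_F=o(\varepsilon^2)$.

Apply (13) with $s=1/\varepsilon$. The parts $\Delta_k$ with $k\le1$ are multiplied by at most $\varepsilon^{-2}$, so they tend to zero. The other five parts have norm at most one, with equality for at least one of them. A subsequence therefore converges to a point of $\mathcal Z^\circ$ lying over $G_0$. This contradicts Step 2. ∎

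## Appendix E: Proofs of Proposition 1 and Corollary III.1

### A. Proof of Proposition 1

Let $\mathcal P$ be the set of pairs $(M,\mathcal V)$ in which $M$ has distinct eigenvalues and $\mathcal V$ is an $r$-dimensional invariant subspace. It is the image of the map
$$(V,\Lambda)\mapsto(V\Lambda V^{-1},\ \operatorname{span}\{Ve_1,\dots,Ve_r\}).$$
The invertible complex matrices form a connected set, as do the complex diagonal matrices with distinct entries. Hence $\mathcal P$ is connected.

The subset of $\mathcal P$ on which $\mathcal V$ is a global minimizer is nonempty and closed. It remains to show that it is open.

Take $(M_0,\mathcal V_0)$ in this subset, and a small closed ball around $\mathcal V_0$ containing no other invariant subspace of $M_0$. On the boundary of the ball, $\phi(M_0,\cdot)$ is strictly larger than at $\mathcal V_0$. For $M$ near $M_0$, the function $\phi(M,\cdot)$ thus has a local minimizer inside the ball. By assumption, this minimizer is global and invariant. It must be the continuation of $\mathcal V_0$, which is the only invariant subspace of $M$ in the ball. ∎

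### B. Proof of Corollary III.1

Let $T=X^*YX$ for the subspace risk, and let $T$ be the upper triangular part of this matrix for the Schur risk. Set $M'=Y-(YX-XT)X^*$. Then $M'X=XT$. Theorems III.3 and III.5 give $\|M'-M\|\le\beta$, which proves the first statement.

For the second, draw a circle of radius $d/2$ around each distinct eigenvalue $\lambda$ of $M$. Outside the open discs, the resolvent of $M$ has norm at most $2\kappa/d$. By a Neumann series, the resolvent of $M'$ exists there and has norm at most $4\kappa/d$. The spectral projectors $\Pi_\lambda$ and $\Pi'_\lambda$ of $M$ and $M'$ for these discs therefore satisfy
$$\sum_\lambda\Pi'_\lambda=I,\qquad\|\Pi'_\lambda\|\le2\kappa,\qquad\|\Pi'_\lambda-\Pi_\lambda\|\le4\kappa^2\beta/d .$$

Put $W=\sum_\lambda\Pi_\lambda\Pi'_\lambda$ and $\mathcal V=\operatorname{span}X$. Since $\mathcal V$ is invariant under $M'$, it is the direct sum of at most $r$ nonzero spaces $\Pi'_\lambda\mathcal V$. For a unit vector $x\in\mathcal V$,
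$$\|x-Wx\|=\Big\|\sum_\lambda(\Pi'_\lambda-\Pi_\lambda)\Pi'_\lambda x\Big\|\le\frac{8r\kappa^3\beta}{d}<1 .$$
Thus $W\mathcal V$ has dimension $r$ and satisfies the stated angle bound. It is a sum of subspaces of eigenspaces of $M$, so it is invariant under $M$. ∎
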